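# Forward-backward algorithm with inertial and correction terms and linesearch: admissible inertial sequences, vanishing stepsizes and path length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward algorithm of Kesornprom, Cholamjiak and Suantai for solvable convex problems whose smooth part is only Fréchet differentiable. Suppose that the starting points lie in the domain of the objective, or that the linesearch constant is at most $0.92$. For inertial parameters $\alpha_n\in(-1,0]$, and with no lower bound on the stepsizes, we prove that the iterates converge weakly to a solution on every problem if and only if $\sum(1+\alpha_n)=\infty$. This holds for arbitrary sequences in $\mathbb R^m$, $m\ge2$, and for sequences with $(1+\alpha_{n+1})/(1+\alpha_n)$ bounded in infinite dimension. We also prove weak convergence when $\alpha_n$ varies freely in an explicit interval, which may contain both signs. In that range, the iterates have finite length whenever the solution set contains a ball of a closed affine subspace of finite codimension. In $\mathbb R^m$, their length is at most a problem-independent multiple of the initial distance to a solution.

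*2020 Mathematics Subject Classification.* 65K05; 90C25; 47J25.

*Key words and phrases.* Convex minimization; linesearch; inertia; correction term; weak convergence; finite length.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem
$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$
where $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We write $\Omega$ for the solution set and $F^*$ for the optimal value. A point $x$ lies in $\Omega$ exactly when $0\in\nabla f(x)+\partial g(x)$. Equivalently, it is fixed by
$$T_\lambda x=\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x)),\qquad\lambda>0.$$
The forward-backward method iterates these operators, and its classical analysis needs a Lipschitz constant of $\nabla f$.

In 2016, Bello Cruz and Nghia [4] used a linesearch to obtain weak convergence when $\nabla f$ is bounded and uniformly continuous on bounded sets. In 2017, Salzo [16] required uniform continuity only on weakly compact sets. These two convergence theorems concern methods without inertia. The relaxed inertial method of Attouch and Cabot [2] and the recent convergence theorems for Nesterov's method [6, 12] assume a Lipschitz gradient.

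In 2026, Kesornprom, Cholamjiak and Suantai [13] combined two forward-backward steps and a linesearch with the inertial and correction terms of Izuchukwu, Shehu and Yao [11]. Their Theorem 3.1 asserts weak convergence for $\alpha_n\in(-1,0]$, under the smoothness assumptions of [4] and the hypothesis $\inf_n\lambda_n>0$ on the computed stepsizes. Its proof also uses that $\{\alpha_n\}$ is nondecreasing.

A stronger property than convergence is finite length, $\sum\|x_{n+1}-x_n\|<\infty$. Building on Manselli and Pucci [14], Daniilidis et al. [8] proved it for bounded self-contracted sequences in $\mathbb R^m$; see [9, 17] for extensions. Böhm and Daniilidis [5] applied this to the forward-backward method without inertia. Gupta et al. [10] bounded the length of heavy ball iterates under strong convexity, while Ryu [15] showed that Nesterov's flow can have infinite length.

Motivated by these works, we keep the iteration of [13] and strengthen its convergence theorem in three ways.

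1. We remove the uniform continuity and boundedness of $\nabla f$. We also remove the hypothesis $\inf_n\lambda_n>0$ if the starting points lie in $\operatorname{dom}g$, or if an explicit constant $\kappa$ is positive.
2. In that setting, for $\alpha_n\in(-1,0]$, the condition $\sum(1+\alpha_n)=\infty$ is sufficient in finite dimension, and also in infinite dimension under a bounded ratio condition (Theorem 3.1). It is necessary whenever $\dim H\ge2$ (Theorem 3.2).
3. We allow arbitrary $\alpha_n\in[-a,b]$, where $a,b\ge0$, $a+b<1$ and $b(1+b)<\kappa(1-b)(1-a-b)$. In this range we prove weak convergence in every Hilbert space, and a uniform length bound under a finite codimension condition that always holds in $\mathbb R^m$ (Theorem 3.3).

Section 2 contains the auxiliary results, including a length estimate for a class of sequences that extends the self-contracted ones. Section 3 presents the algorithm and the theorems. Section 4 applies them to image deblurring, and Section 5 concludes.

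## 2. Preliminaries

We denote by $P_C$ the projection onto a nonempty closed convex set $C$.

**Lemma 2.1** ([3, 7]). *Let $f$ and $g$ be as in (1.1).*

*(i) The gradient $\nabla f$ is norm continuous, and $\partial g$ is monotone with closed graph.*

*(ii) The map $\operatorname{prox}_{\lambda g}$ is nonexpansive, and $y=\operatorname{prox}_{\lambda g}x$ if and only if $(x-y)/\lambda\in\partial g(y)$.*

*(iii) For every $x\in H$, $\operatorname{prox}_{\lambda g}x\to P_{\overline{\operatorname{dom}g}}\,x$ as $\lambda\downarrow0$.*

**Lemma 2.2** (Opial; see [3]). *Let $S\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for each $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

We use the weights of Attouch and Cabot [2], here for parameters of either sign:
$$t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots,\qquad t_n=1+\alpha_nt_{n+1}.\tag{2.1}$$
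For a real sequence $\{h_n\}_{n\ge0}$, put $\hat h_n=t_nh_n+(1-t_n)h_{n-1}$. Whenever the series in (2.1) converge,
$$\hat h_{n+1}-\hat h_n=t_{n+1}\big[h_{n+1}-(1+\alpha_n)h_n+\alpha_nh_{n-1}\big].\tag{2.2}$$

**Lemma 2.3.** *Let $\alpha_n\in(-1,0]$ and $\sum(1+\alpha_n)=\infty$. Then $t_n$ is well defined and lies in $(0,1]$. Suppose that $h_n,\pi_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and*
$$h_{n+1}\le(1+\alpha_n)h_n-\alpha_nh_{n-1}-\pi_n+\varepsilon_n.\tag{2.3}$$

*(i) The sequence $\{\hat h_n\}$ converges, and $\sum t_{n+1}\pi_n<\infty$.*

*(ii) For each $k\ge1$, $\limsup h_n\le\hat h_k+\sum_{n\ge k}\varepsilon_n$. This needs (2.3) only for $n\ge k$.*

*(iii) If, in addition,*
$$\Theta:=\sup_n\frac{1+\alpha_{n+1}}{1+\alpha_n}<\infty,\tag{2.4}$$
*then $\sum\pi_n<\infty$ and $\{h_n\}$ converges.*

*Proof.* Fix $n$. The products $\Pi_j=|\alpha_n\cdots\alpha_{n+j-1}|$, with $\Pi_0=1$, decrease to $0$. Hence the alternating series (2.1) converges, and $1+\alpha_n\le t_n\le1$. Since $\hat h_n\ge0$, assertion (i) follows from (2.2).

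For (ii), let $l_{k-1}=h_{k-1}$, $l_k=h_k$ and $l_{n+1}=(1+\alpha_n)l_n-\alpha_nl_{n-1}$. The two coefficients are nonnegative and sum to one, so induction gives $h_n\le l_n+\sum_{j=k}^{n-1}\varepsilon_j$. By (2.2), $\hat l_n=\hat h_k$ for $n\ge k$. Also,
$$l_{n+1}-l_n=\alpha_k\cdots\alpha_n(l_k-l_{k-1})\to0.$$
Thus $l_n\to\hat h_k$, which proves (ii).

For (iii), put $c_j=\Pi_j-\Pi_{j+1}=\Pi_j(1+\alpha_{n+j})$. Then $t_n=\sum_jc_{2j}$ and $1-t_n=\sum_jc_{2j+1}\le\Theta t_n$, so $t_n\ge1/(1+\Theta)$. Enlarge $\pi_n$ until (2.3) is an equality. By (i), $\sum\pi_n<\infty$. Now
$$|h_{n+1}-h_n|\le|\alpha_n|\,|h_n-h_{n-1}|+\pi_n+\varepsilon_n.$$
Since $\prod_{n\ge k}|\alpha_n|=0$ for every $k$, this gives $h_{n+1}-h_n\to0$. Hence $h_n$ has the same limit as $\hat h_n$. ∎

Condition (2.4) holds for every monotone sequence in $(-1,0]$, and also whenever $\inf\alpha_n>-1$.

**Definition 2.1.** Let $K\ge1$. A sequence $\{U_n\}$ in a Hilbert space $X$ is *$K$-Fejér on intervals* if, for all $i<j$, there is $p\in X$ such that
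$$\|U_{n+1}-p\|\le\|U_n-p\|\quad(i\le n<j),\qquad\|U_j-p\|\le\Big(1-\frac1K\Big)\|U_i-p\|.$$

The case $K=1$ is self-contractedness. In general, put $R=\|U_i-p\|$ and $D=\|U_i-U_j\|$. The triangle inequality gives
$$R/K\le D\le2R,\qquad\|U_n-U_l\|\le2KD\quad(i\le n,l\le j).\tag{2.5}$$
If $D>0$, the unit vector $v=(p-U_i)/R$ satisfies
$$\langle v,U_j-U_i\rangle\ge R-\|U_j-p\|\ge D/(2K).\tag{2.6}$$
With $E_n=U_{n+1}-U_n$ and $V$ a closed subspace, write
$$L(i,j)=\sum_{n=i}^{j-1}\|E_n\|,\qquad L_V(i,j)=\sum_{n=i}^{j-1}\|P_VE_n\|.$$

For $K=1$ and $V=\{0\}$, the next lemma is the length bound of [8]. An induction on dimension is also used for self-contracted curves in [17].

**Lemma 2.4.** *For each $K\ge1$ and each integer $m\ge0$, there is $M=M(K,m)\ge1$ with the following property. If $\{U_n\}$ is $K$-Fejér on intervals and $V\subset X$ is a closed subspace of codimension $m$, then*
$$L(i,j)\le M\big(L_V(i,j)+\|U_i-U_j\|\big)\qquad(i\le j).$$

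*Proof.* For $m=0$ take $M=1$. Let $m\ge1$, let $M=M(K,m-1)$, and set
$$\eta=\frac1{32KM},\qquad\epsilon=\frac\eta{4K}.$$
Call $[i,j]$ *transversal* if $L_V(n,j)<\epsilon\|U_n-U_j\|$ for all $i\le n<j$. We first show that such intervals satisfy
$$L(i,j)\le M'\|U_i-U_j\|,\qquad M'=96K^3M(1+4/\epsilon)^m.\tag{2.7}$$

Put $n_0=i$. As long as $n_k<j$, let $D_k=\|U_{n_k}-U_j\|>0$, and let $n_{k+1}\le j$ be the first $n>n_k$ with $\|U_n-U_{n_k}\|>\eta D_k$. Write $L_k=L(n_k,n_{k+1})$.

Take $p,R,v$ associated with $[n_k,j]$. For $n_k\le n<n_{k+1}$ we have $\langle E_n,p-U_n\rangle\ge0$, and hence $R\langle E_n,v\rangle\ge-\eta D_k\|E_n\|$. Since $R\ge D_k/2$,
$$|\langle E_n,v\rangle|\le\langle E_n,v\rangle+4\eta\|E_n\|.$$
Summing and using (2.5), we get
$$\sum_{n=n_k}^{n_{k+1}-1}|\langle E_n,v\rangle|\le2KD_k+4\eta L_k.\tag{2.8}$$

Let $v'=P_{V^\perp}v$. By (2.6) and transversality, $1/(2K)\le\epsilon+\|v'\|$, so $\|v'\|\ge1/(4K)$. The subspace $W=V\oplus\mathbb Rv'$ has codimension $m-1$, and
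$$\|P_WE_n\|\le\|P_VE_n\|+4K|\langle E_n,v'\rangle|\le5K\|P_VE_n\|+4K|\langle E_n,v\rangle|.$$
With (2.8) and $L_V(n_k,n_{k+1})<\epsilon D_k$, this gives
$$L_W(n_k,n_{k+1})\le10K^2D_k+16K\eta L_k.$$
The induction hypothesis and (2.5) now yield $L_k\le12K^2MD_k+L_k/2$, that is,
$$L_k\le24K^2MD_k.\tag{2.9}$$

We next bound $\sum_kD_k$. If $k<l$, then (2.5) on $[n_k,n_l]$ gives
$$\|U_{n_k}-U_{n_l}\|>\eta D_k/(2K)=2\epsilon D_k.$$
The component of this difference in $V$ has norm less than $\epsilon D_k$, so its component in $V^\perp$ has norm greater than $\epsilon D_k$.

For $T>0$, the points $P_{V^\perp}(U_{n_k}-U_j)$ with $T/2<D_k\le T$ are therefore $\epsilon T/2$-separated in an $m$-dimensional ball of radius $T$. Comparing volumes, there are at most $(1+4/\epsilon)^m$ of them. All $D_k$ are at most $2KD_0$. Summing over $T=2KD_0,\ KD_0,\ KD_0/2,\dots$, we obtain
$$\sum_kD_k\le4K(1+4/\epsilon)^mD_0.$$
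Together with (2.9), this proves (2.7).

Now let $[i,j]$ be arbitrary. If it is not transversal, let $j'$ be the largest $n\in[i,j)$ with $L_V(n,j)\ge\epsilon\|U_n-U_j\|$. Then $[j'+1,j]$ is transversal, so (2.5) and (2.7) give
$$L(j',j)\le2K(1+M')\|U_{j'}-U_j\|\le\frac{2K(1+M')}\epsilon L_V(j',j).$$
Repeat this with $[i,j']$. After finitely many steps a transversal initial interval remains, possibly a single index. By (2.5) and (2.7), it contributes at most $2KM'\|U_i-U_j\|$. Adding these estimates proves the lemma with $M(K,m)=2K(1+M')/\epsilon$. ∎

## 3. Main results

We analyze the iteration of [13], with a wider range for $\alpha_n$.

**Algorithm 3.1.**

**Initialization.** Choose $w_{-1},w_0,x_0,x_1\in H$, $\sigma>0$, $\rho,\mu\in(0,1)$, $\delta\in[0,1)$ and $\{\alpha_n\}\subset(-1,1)$.

**Iterative step.** For $n\ge1$, proceed as follows.

**Step 1.** Set
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}).$$

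**Step 2.** Let $\lambda_n$ be the largest $\lambda\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ such that $w=w_n$, $y=T_\lambda w$ and $x=T_\lambda y$ satisfy
$$\lambda\big(\|\nabla f(x)-\nabla f(y)\|+\|\nabla f(y)-\nabla f(w)\|\big)\le\frac\mu2\big(\|x-y\|+\|y-w\|\big).\tag{3.1}$$

**Step 3.** Set $y_n=T_{\lambda_n}w_n$ and $x_{n+1}=T_{\lambda_n}y_n$.

If $y_n=w_n$ or $x_{n+1}=y_n$, then $y_n\in\Omega$ and one may stop. We let the iteration continue in all cases. Define
$$\theta=\frac{12-12\mu-\mu^2}{16},\qquad\kappa=\frac{\delta+\min\{\theta,16\theta/7\}}{1-\delta}.$$
Our assumptions are the following.

- **(I)** The functions $f$ and $g$ are as in (1.1), and $\Omega\ne\emptyset$.
- **(II)** At least one of these holds: $\kappa>0$; the four starting points lie in $\operatorname{dom}g$; $\inf_n\lambda_n>0$.

**Remark 3.1.** We have $\kappa>0$ whenever $\mu<4\sqrt3-6\approx0.928$ or $\delta\ge1/7$. For all other parameters, (II) can be ensured by the choice of starting points.

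As in [13], put $z_n=(1-\delta)x_n+\delta w_{n-1}$ for $n\ge0$. We also write
$$d_n=z_n-z_{n-1},\qquad e_n=z_{n+1}-w_n,\qquad h_n(p)=\|z_n-p\|^2,$$
$$s_n=\|y_n-w_n\|+\|x_{n+1}-y_n\|,\qquad\Delta_n=F(x_{n+1})-F^*.$$
Then
$$w_n=z_n+\alpha_nd_n,\qquad e_n=(1-\delta)(x_{n+1}-w_n),\qquad d_{n+1}=\alpha_nd_n+e_n.\tag{3.2}$$
In particular, $\|e_n\|\le s_n$ and $\|x_{n+1}-z_{n+1}\|\le s_n$.

The first lemma adapts the rejected-stepsize argument of [4].

**Lemma 3.1.** *Assume (I). The linesearch terminates at every iteration. If $w_n\to w$ and $s_n\to0$ along a subsequence, then $\|y_n-w_n\|/\lambda_n\to0$ along it, and $w\in\Omega$.*

*Proof.* Let $v_k\to w$, let $\nu_k>0$ be bounded, and put $v_k'=T_{\nu_k}v_k$. Since $(v_k-v_k')/\nu_k-\nabla f(v_k)\in\partial g(v_k')$, Lemma 2.1 shows that
$$\|v_k-v_k'\|/\nu_k\to0\quad\Longrightarrow\quad w\in\Omega.\tag{3.3}$$

Suppose now that $\nu_k\to0$ and that (3.1) fails at each pair $(v_k,\nu_k)$. By Lemma 2.1, both $v_k'$ and $v_k''=T_{\nu_k}v_k'$ converge to $\bar w=P_{\overline{\operatorname{dom}g}}\,w$. The failure of (3.1) gives
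$$\frac{\mu\|v_k-v_k'\|}{2\nu_k}<\|\nabla f(v_k'')-\nabla f(v_k')\|+\|\nabla f(v_k')-\nabla f(v_k)\|.$$
The right side is bounded, so $\bar w=w$. It therefore tends to zero, and the premise of (3.3) holds.

If the linesearch never stopped at $w$, this argument with $v_k=w$ would give $w\in\Omega$. But then (3.1) reads $0\le0$, a contradiction.

For the second assertion, it suffices to treat subsequences on which $\lambda_n$ converges. If the limit is positive, then $\|y_n-w_n\|/\lambda_n\to0$ at once. Otherwise $\lambda_n/\rho$ is eventually a rejected stepsize, so
$$A_n':=\|w_n-T_{\lambda_n/\rho}w_n\|=o(\lambda_n).$$
With $A_n=\|w_n-y_n\|$, monotonicity of $\partial g$ and the Cauchy–Schwarz inequality give $(A_n-\rho A_n')(A_n-A_n')\le0$. Hence $A_n\le A_n'=o(\lambda_n)$. In both cases (3.3) gives $w\in\Omega$. ∎

**Lemma 3.2.** *Assume (I). For $n\ge1$ and $p\in\operatorname{dom}g$,*
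$$\tfrac7{16}s_n^2\le\|x_{n+1}-w_n\|^2\le s_n^2,\tag{3.4}$$
$$\lambda_n\big(F(x_{n+1})-F(p)\big)\le\|y_n-w_n\|\,\|w_n-p\|-\tfrac{1-\mu}2s_n^2,\tag{3.5}$$
$$h_{n+1}(p)\le\|w_n-p\|^2-\kappa\|e_n\|^2-4(1-\delta)\lambda_n\big(F(x_{n+1})-F(p)\big),\tag{3.6}$$
$$\|w_n-p\|^2=(1+\alpha_n)h_n(p)-\alpha_nh_{n-1}(p)+\alpha_n(1+\alpha_n)\|d_n\|^2.\tag{3.7}$$

*Proof.* Identity (3.7) follows from (3.2). Write $w,y,x,\lambda,s$ for $w_n,y_n,x_{n+1},\lambda_n,s_n$, and set
$$A=\|y-w\|,\quad B=\|x-y\|,\quad P=\lambda\|\nabla f(y)-\nabla f(w)\|,\quad Q=\lambda\|\nabla f(x)-\nabla f(y)\|.$$
Thus $s=A+B$ and $P+Q\le\mu s/2$.

Monotonicity of $\partial g$ at $y$ and $x$ gives $\langle y-w,x-y\rangle\ge B^2-PB$. Hence
$$\|x-w\|^2\ge A^2+3B^2-sB=s^2-3sB+4B^2\ge\tfrac7{16}s^2.$$
With the triangle inequality, this proves (3.4).

Next, add the subgradient inequality for $g$ at $y$ to the inequalities
$$f(p)\ge f(w)+\langle\nabla f(w),p-w\rangle,\qquad f(w)\ge f(y)+\langle\nabla f(y),w-y\rangle.$$
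This gives the first line below. The second is the same estimate for the step from $y$ to $x$, and the third is its case $p=y$:
$$\begin{aligned}\lambda(F(y)-F(p))&\le\langle y-w,p-y\rangle+PA,\\ \lambda(F(x)-F(p))&\le\langle x-y,p-x\rangle+QB,\\ \lambda(F(x)-F(y))&\le-B^2+QB.\end{aligned}$$
The first and third lines imply (3.5), because $A^2+B^2\ge s^2/2$ and $PA+QB\le\mu s^2/2$.

Adding all three lines and doubling, we obtain
$$4\lambda(F(x)-F(p))\le\|w-p\|^2-\|x-p\|^2-\big[A^2+3B^2-\mu s\max\{A,2B\}\big].$$
The bracket is at least $\theta s^2$, since
$$A^2+3B^2-\mu sA=4A^2-(6+\mu)sA+3s^2\ge\theta s^2,$$
$$A^2+3B^2-2\mu sB=4B^2-2(1+\mu)sB+s^2\ge\Big(\theta+\frac{\mu(4-3\mu)}{16}\Big)s^2.$$
By (3.4), $\theta s^2\ge\min\{\theta,16\theta/7\}\|x-w\|^2$. Substituting into
$$h_{n+1}(p)=\delta\|w-p\|^2+(1-\delta)\|x-p\|^2-\delta(1-\delta)\|x-w\|^2$$
proves (3.6). ∎

**Theorem 3.1.** *Assume (I) and (II). Let $\alpha_n\in(-1,0]$ and*
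$$\sum_{n=1}^\infty(1+\alpha_n)=\infty.\tag{3.8}$$
*If $\dim H=\infty$, assume also (2.4). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof.* **Step 1: an energy inequality.** We construct $\phi_n\ge0$ and $\Lambda,c>0$ such that, for every $p\in\Omega$, the sequence $h_n(p)+\Lambda\phi_n$ satisfies (2.3) with
$$\pi_n=cs_n^2+|\alpha_n|(1+\alpha_n)\|d_n\|^2+4(1-\delta)\lambda_n\Delta_n.\tag{3.9}$$
If $\kappa>0$, Lemma 3.2 gives this with $\phi_n=0$.

Suppose that $\kappa\le0$. Choose $\tilde z_0,\tilde z_1\in\operatorname{dom}g$, equal to $z_0,z_1$ if the starting points lie in $\operatorname{dom}g$. Define
$$\tilde w_n=(1+\alpha_n)\tilde z_n-\alpha_n\tilde z_{n-1},\qquad\tilde z_{n+1}=\delta\tilde w_n+(1-\delta)x_{n+1},\qquad\eta_n=\|w_n-\tilde w_n\|.$$
We have
$$\eta_n\le\max\{\|z_n-\tilde z_n\|,\|z_{n-1}-\tilde z_{n-1}\|\},\qquad\|z_{n+1}-\tilde z_{n+1}\|=\delta\eta_n.$$
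Thus $\eta_n$ decays geometrically, and it vanishes identically if the starting points lie in $\operatorname{dom}g$. By (II), $\sum\eta_n^2/\lambda_n<\infty$.

Put $\phi_i=F(\tilde z_i)-F^*$ for $i=0,1$, and define
$$\bar\phi_n=(1+\alpha_n)\phi_n-\alpha_n\phi_{n-1},\qquad\phi_{n+1}=\delta\bar\phi_n+(1-\delta)\Delta_n.$$
Convexity and induction give $F(\tilde z_n)-F^*\le\phi_n$ and $F(\tilde w_n)-F^*\le\bar\phi_n$. By (3.5) with $p=\tilde w_n$, Young's inequality and $\lambda_n\le\sigma$,
$$\phi_{n+1}-\bar\phi_n=(1-\delta)(\Delta_n-\bar\phi_n)\le\frac{\eta_n^2}{(1-\mu)\lambda_n}-\frac{(1-\delta)(1-\mu)}{4\sigma}s_n^2.\tag{3.10}$$
Add a sufficiently large multiple $\Lambda$ of (3.10) to (3.6), and use (3.7). This proves the claim.

By Lemma 2.3, $\sum t_{n+1}\pi_n<\infty$, and $\{z_n\}$ and $\{\phi_n\}$ are bounded. Hence $\{w_n\}$ and $\{x_n\}$ are bounded too.

**Step 2: the case $\dim H<\infty$.** We first show that $\hat\phi_n\to0$. Only the case $\kappa\le0$ needs an argument, and then $\Delta_n\le\phi_{n+1}/(1-\delta)$ is bounded.

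On any subsequence where $t_{n+1}$ stays away from zero, $s_n\to0$. Compactness, Lemma 3.1 and (3.5) give $\Delta_n\to0$ on that subsequence. Hence $t_{n+1}\Delta_n\to0$. By (3.10) and Lemma 2.3(i), $\hat\phi_n$ converges, so (2.2) yields
$$t_{n+1}\phi_{n+1}=t_{n+1}\Delta_n-\frac\delta{1-\delta}(\hat\phi_{n+1}-\hat\phi_n)\to0.$$
Since $1-t_n\le t_{n-1}$, it follows that $\hat\phi_n\to0$.

Next, $t_{n+1}|\alpha_n|=1-t_n$, so $\sum(1+\alpha_n)(1-t_n)\|d_n\|^2<\infty$. By (3.8), there is a subsequence along which $(1-t_n)\|d_n\|^2\to0$ and $z_n$ converges to some $p$. After a further extraction, one of two cases holds along it.

- If $t_n\ge1/2$, then $s_{n-1}\to0$ and $w_{n-1}=z_n-e_{n-1}\to p$.
- If $t_n<1/2$, then $d_n\to0$ and $w_n\to p$. Also $t_{n+1}\ge1-t_n>1/2$, so $s_n\to0$.

In either case, Lemma 3.1 gives $p\in\Omega$. Along the subsequence,
$$\hat h_n(p)=h_n(p)+(1-t_n)\big(h_{n-1}(p)-h_n(p)\big)\to0.$$
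Lemma 2.3(ii), applied to $h_n(p)+\Lambda\phi_n$, shows that the whole sequence $z_n$ converges to $p$. By (3.2), so does $x_n$.

**Step 3: the case (2.4).** Lemma 2.3(iii) gives $\sum\pi_n<\infty$. Thus $s_n\to0$, and $\varepsilon_n:=|\kappa|\|e_n\|^2$ is summable. By (3.6), (3.7) and Lemma 2.3(iii), $\lim h_n(p)$ exists for every $p\in\Omega$. Moreover, (3.2) gives
$$(1+\alpha_{n+1})\|d_{n+1}\|^2\le2\Theta(1+\alpha_n)\alpha_n^2\|d_n\|^2+2\|e_n\|^2,$$
so that
$$\sum(1+\alpha_n)\|d_n\|^2<\infty.\tag{3.11}$$

*Suppose that $\liminf\Delta_n=0$.* Fix $\eta>0$ and let $C=\{F\le F^*+\eta\}$. Then
$$\operatorname{dist}^2(z_{n+1},C)\le\operatorname{dist}^2(w_n,C)+\varepsilon_n.$$
Indeed, this follows from convexity if $x_{n+1}\in C$, and from (3.6) with $p=P_Cw_n$ otherwise.

Since $\operatorname{dist}^2(\cdot,C)$ is convex, the sequence $\operatorname{dist}^2(z_n,C)$ satisfies (2.3), and so it converges. Its limit is zero, because $x_{n+1}\in C$ infinitely often and $x_n-z_n\to0$. As $\eta$ is arbitrary, all weak cluster points of $\{x_n\}$ lie in $\Omega$, and Lemma 2.2 applies.

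*Suppose that $\liminf\Delta_n>0$.* Then $\sum\lambda_n<\infty$ by (3.9). We show that $\{z_n\}$ is Cauchy.

Fix $\eta>0$ and $N$. Choose $k\ge N$ with $\Delta_k\le1+\inf_{n\ge N}\Delta_n$, and write $h_n=h_n(x_{k+1})$. For $n\ge k$, this sequence satisfies (2.3) with $\pi_n=0$ and error $\varepsilon_n'=\varepsilon_n+4\lambda_n$. By boundedness, $|h_n-h_{n-1}|\le M_0\|d_n\|$, with $M_0$ independent of $k$ and $n$. Hence $\underline h_n=\min\{h_n,h_{n-1}\}$ satisfies
$$\underline h_{k+1}\le s_k^2,\qquad\underline h_{n+1}\le\underline h_n+M_0(1+\alpha_n)\|d_n\|+\varepsilon_n'.$$

By (3.8) and (3.11), there is a first index $j>k$ with $\|d_j\|\le\eta$. For $k<n<j$ we have $\|d_n\|\le\|d_n\|^2/\eta$, and at $j$ we have $\hat h_j\le\underline h_j+M_0\eta$. Lemma 2.3(ii) therefore gives
$$\limsup_{n\to\infty}\|z_n-x_{k+1}\|^2\le M_0\eta+s_k^2+\sum_{n\ge N}\Big[\frac{M_0}\eta(1+\alpha_n)\|d_n\|^2+\varepsilon_n'\Big].$$
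The right side is arbitrarily small if $\eta$ is chosen small and then $N$ large. Thus $z_n$, $w_n$ and $x_n$ converge strongly to a common limit, which lies in $\Omega$ by Lemma 3.1. ∎

**Theorem 3.2.** *Let $\dim H\ge2$, $\alpha_n\in(-1,0]$ and $\sum(1+\alpha_n)<\infty$. For every choice of $\sigma,\rho,\mu,\delta$, there are starting points and a problem satisfying (I), with $f=0$ and $g$ real-valued, such that $\lambda_n=\sigma$ for all $n$, neither stopping test is ever met, and $\{x_n\}$ does not converge weakly.*

*Proof.* It suffices to work in $\mathbb R^2$, with coordinates $(\xi_1,\xi_2)$. Since $f=0$, the stepsize $\sigma$ is always accepted. Take all four starting points equal to $(1,0)$.

First run the algorithm for $g_0(\xi)=c\xi_1^2/2$, where $c>0$, and put $r=1/(1+\sigma c)$. The first coordinates of $y_n$ and $x_{n+1}$ are positive and tend to zero. They are polynomials in $r$ of exact degrees $2n-1$ and $2n$, because $1+\alpha_n>0$ and $\delta<1$. By excluding countably many values of $r$, we can choose $c$ so that all these numbers are distinct.

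Choose $k$ with $\prod_{n>k}|\alpha_n|>0$, and let $\tau$ be the first coordinate of $x_{k+1}$. There is $\eta>0$ such that every other number $\xi_1$ in the above list satisfies $c(\xi_1-\tau)^2/2\ge\sigma\eta^2$. Define
$$\ell(\xi)=g_0(\xi)-\frac c2(\xi_1-\tau)^2+\eta(\sigma\eta-\xi_2),\qquad g=\max\{g_0,\ell\}.$$
The function $\ell$ is affine. Thus $g$ is convex and nonnegative, and it vanishes at $(0,\xi_2)$ for large $\xi_2$.

We claim that the run for $g$ is as follows. All first coordinates are unchanged, $x_{k+1}=(\tau,\sigma\eta)$, and every other proximal step preserves the second coordinate.

To verify this, note that all second coordinates in the proposed run lie in $[0,\sigma\eta]$. At $x_{k+1}$ we have $\ell=g_0$, so
$$(y_k-x_{k+1})/\sigma=(c\tau,-\eta)=\nabla\ell\in\partial g(x_{k+1}).$$
At every other output of a proximal step we have $\ell\le g_0$, so $\nabla g_0\in\partial g$ there. Lemma 2.1(ii) proves the claim.

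For $n>k+1$, the second coordinate of $x_{n+1}-x_n$ consequently has modulus
$$(1-\delta)\sigma\eta\prod_{j=k+1}^n|\alpha_j|,$$
which does not tend to zero. Each proximal step multiplies a positive first coordinate by $r<1$, so the algorithm never stops. ∎

**Remark 3.2.** A nondecreasing sequence in $(-1,0]$ satisfies (2.4) and (3.8). For problem (1.1), Theorem 3.1 therefore contains [13, Theorem 3.1], read with the monotonicity used in its proof, for all $\mu$ and $\delta$. Theorem 3.2 shows that the printed statement in [13] does need an additional hypothesis on $\alpha_n$.

If the starting points lie in $\operatorname{dom}g$, Theorem 3.1 also holds when the proper, convex, lower semicontinuous function $f$ is Fréchet differentiable only on an open set containing $\operatorname{dom}g$. Indeed, (3.5) with $p=w_n$ keeps $w_n$ in a closed sublevel set of $F$, so Lemma 3.1 is needed only at points $w\in\operatorname{dom}g$.

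We now allow inertia of both signs. Suppose that $\alpha_n\in[-a,b]$ for all $n$, where
$$a,b\ge0,\qquad a+b<1,\qquad b(1+b)<\kappa(1-b)(1-a-b).\tag{3.12}$$
For $b=0$, this only requires $a<1$ and $\kappa>0$. Since $\kappa\to\infty$ as $\delta\uparrow1$, every interval with $a+b<1$ is admissible for a suitable correction parameter. For $a=0$, (3.12) has the familiar form of the condition for relaxed inertial methods [2], and $\kappa=1$ gives the bound $1/3$ of [1].

**Theorem 3.3.** *Assume (I), and let $\{\alpha_n\}$ be any sequence in an interval $[-a,b]$ satisfying (3.12). Fix $x^*\in\Omega$, and let $R$ be the largest distance from $x^*$ to the four starting points.*

*(i) The sequence $\{x_n\}$ converges weakly to a point of $\Omega$.*

*(ii) Suppose that $\Omega$ contains $x^*+\{v\in V:\|v\|\le r\}$, where $r>0$ and $V$ is a closed subspace of finite codimension $m$. Then the convergence is strong, and*
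$$\sum_{n=1}^\infty\big(\|x_{n+1}-x_n\|+s_n\big)\le C\Big(R+\frac{R^2}r\Big).$$

*(iii) If $H=\mathbb R^m$, the same sum is at most $CR$.*

*The constant $C$ depends only on $m,a,b,\mu,\delta$.*

*Proof.* **Step 1: a Fejér inequality in $H\times\mathbb R$.** Enlarging $a$ slightly, we may assume $a>0$. Put $\gamma=a+b$. The interval $[\frac{1-\gamma}{1-b},\frac1{1-b}]$ contains $1$ and is invariant under $t\mapsto1+\alpha t$ for every $\alpha\in[-a,b]$. The series (2.1) converges absolutely, and therefore
$$\frac{1-\gamma}{1-b}\le t_n\le\frac1{1-b},\qquad t_n\ge t_{n+1}(1-b+\alpha_n).\tag{3.13}$$

For $c\ge0$, consider the concave function
$$\varphi_c(\alpha)=c\Big(1-b+\alpha-\frac{\alpha^2}\gamma\Big)-\alpha(1+\alpha),$$
and put $c_0=b(1+b)/(1-b^2/\gamma)$. Since $b\le\gamma<1$, condition (3.12) gives
$$\frac b{1-b}\le c_0\le\frac{b(1+b)}{1-b}<\kappa(1-\gamma).$$
We have $\varphi_{c_0}(b)=0$. Also, $\gamma-b^2\ge a(1+b)$ gives $c_0\le\gamma b/a$, whence $\varphi_{c_0}(-a)\ge a(1-\gamma)>0$. For $c$ slightly larger than $c_0$, we thus have
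$$\frac b{1-b}<c<\kappa(1-\gamma),\qquad\min_{[-a,b]}\varphi_c>0.\tag{3.14}$$

Identify $H$ with $H\times\{0\}$, and define
$$u_n=z_{n-1}+t_nd_n,\qquad U_n=\Big(u_n,\ \sqrt{t_n(1+c-t_n)}\,\|d_n\|\Big).$$
The square root is real by (3.13) and (3.14). For $p\in H$, expansion gives
$$\|U_n-p\|^2=\hat h_n(p)+ct_n\|d_n\|^2.$$
Combine (2.2), (3.6), (3.7) and (3.13) with
$$\|d_{n+1}\|^2\le\frac{\alpha_n^2}\gamma\|d_n\|^2+\frac1{1-\gamma}\|e_n\|^2.$$
For $p\in\operatorname{dom}g$ and $\tau_n=4(1-\delta)t_{n+1}\lambda_n$, this yields
$$\begin{aligned}&\|U_{n+1}-p\|^2-\|U_n-p\|^2+\tau_n\big(F(x_{n+1})-F(p)\big)\\&\qquad\le-t_{n+1}\Big[\varphi_c(\alpha_n)\|d_n\|^2+\Big(\kappa-\frac c{1-\gamma}\Big)\|e_n\|^2\Big].\end{aligned}$$
By (2.1) and (3.2), we also have
$$u_{n+1}-u_n=t_{n+1}e_n,\qquad u_n-x_{n+1}=(t_n-1-\alpha_n)d_n-\frac{e_n}{1-\delta}.\tag{3.15}$$
Put $\chi_n=(\|d_n\|^2+\|e_n\|^2)^{1/2}$. There are therefore constants $0<c_1<1\le c_2$, depending only on $a,b,\mu,\delta$, such that
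$$\|U_{n+1}-p\|^2\le\|U_n-p\|^2-c_1\chi_n^2-\tau_n\big(F(x_{n+1})-F(p)\big),\tag{3.16}$$
$$\|U_n-x_{n+1}\|\le c_2\chi_n,\qquad\|U_1-x^*\|\le c_2R.\tag{3.17}$$

**Step 2: weak convergence.** Taking $p\in\Omega$ in (3.16) shows that $\chi_n\to0$ and $\sum\tau_n\Delta_n<\infty$. With (3.17), it also shows that $\lim\|x_n-p\|$ exists.

Suppose that $\liminf\Delta_n=0$, and fix $\eta>0$. For large $n$, let $k\le n$ be the last index with $\Delta_k\le\eta$. Then $k\to\infty$ as $n\to\infty$, and $\Delta_j\ge\Delta_k$ for $k\le j\le n$. Taking $p=x_{k+1}$ in (3.16) and using (3.17), we get
$$\|x_{n+1}-x_{k+1}\|\le c_2(\chi_n+\chi_k)\to0.$$
Thus every weak cluster point lies in $\{F\le F^*+\eta\}$. Since $\eta$ is arbitrary, Lemma 2.2 applies.

If $\liminf\Delta_n>0$, then $\sum\tau_n<\infty$. Given $N$, choose $k\ge N$ with $\Delta_k\le1+\inf_{n\ge N}\Delta_n$. Then
$$\|U_n-x_{k+1}\|^2\le c_2^2\chi_k^2+\sum_{j\ge N}\tau_j\qquad(n\ge k).$$
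Hence $\{U_n\}$ is Cauchy, and $x_n$ and $w_n$ have a common strong limit. Since $s_n\to0$ by (3.4), this limit lies in $\Omega$ by Lemma 3.1. This proves (i).

**Step 3: finite length.** Given $i<j$, choose $k\in[i,j)$ minimizing $F(x_{k+1})$, and put $p=x_{k+1}$. By (3.16), $\|U_n-p\|$ is nonincreasing for $i\le n\le j$. At the index $k$, (3.16) and (3.17) give a fixed contraction:
$$\|U_j-p\|^2\le\|U_{k+1}-p\|^2\le\Big(1-\frac{c_1}{c_2^2}\Big)\|U_k-p\|^2\le\Big(1-\frac{c_1}{c_2^2}\Big)\|U_i-p\|^2.$$
Thus $\{U_n\}$ is $K$-Fejér on intervals, with $K=2c_2^2/c_1$.

We bound the length in $V$ by Raik's argument [3, Proposition 5.10]. Apply (3.16) with $p=x^*+v$, and optimize over $v\in V$ with $\|v\|\le r$. This gives
$$2r\|P_V(U_{n+1}-U_n)\|\le\|U_n-x^*\|^2-\|U_{n+1}-x^*\|^2.$$
The subspace $V$ has codimension $m+1$ in $H\times\mathbb R$. Lemma 2.4 therefore yields
$$\sum_{n=1}^\infty\|U_{n+1}-U_n\|\le M(K,m+1)\Big(\frac{c_2^2R^2}{2r}+2c_2R\Big).$$

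By (3.13) and (3.15), this bounds $\sum\|e_n\|$. From (3.2) and (3.4),
$$s_n\le\frac{2\|e_n\|}{1-\delta},\qquad\sum\|d_n\|\le\frac{2R+\sum\|e_n\|}{1-\gamma}.$$
Together with $\|x_{n+1}-z_{n+1}\|\le s_n$ and $\|x_1-z_1\|\le2R$, these estimates prove (ii). For (iii), take $V=\{0\}$ and let $r\to\infty$. ∎

**Remark 3.3.** The hypothesis in (ii) cannot simply be omitted; compare the quadratic lower bounds in [10]. In $\ell^2$, take $\alpha_n=\delta=0$, $\mu=1/2$, $f=0$ and $g(\xi)=\frac12\sum c_k\xi_k^2$, where $(1+\sigma c_k)^2=2^{2^{-k}}$. Start from $x_1=(1/k)_{k\ge1}$. The $k$th coordinate of $x_{n+1}$ is $2^{-n/2^k}/k$, so it moves by $1/(4k)$ between $n=2^k$ and $n=2^{k+1}$. The length is therefore infinite.

**Special case.** If $g$ is the indicator function of a nonempty closed convex set $S$, both proximal steps are projections onto $S$. Theorem 3.3 then gives the following result, which needs no compactness.

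**Corollary 3.1.** *Let $G:H\to\mathbb R^m$ be bounded and linear, let $f(x)=\frac12\|Gx-q\|^2$, and let $g$ be the indicator function of $S$. Suppose that $Gx^*=q$ for some $x^*\in\operatorname{int}S$. If $\alpha_n\in[-a,b]$ and (3.12) holds, then $\{x_n\}$ has finite length and converges strongly to a point of $S\cap G^{-1}(q)$.*

*Proof.* Apply Theorem 3.3(ii) with $V=\ker G$. ∎

## 4. Application to image deblurring

The experiments in [13] concern the model
$$\min_{x\in\mathbb R^N}\ \frac12\|Gx-q\|_2^2+\tau\|x\|_1,$$
with blurring matrix $G$, observed image $q$ and weight $\tau>0$. They use $\mu=0.3$, $\delta=0.01$ and $\alpha_n=-1/(10(n+1))$. We report no new computations, and record what our results give for these parameters.

Here $\kappa>0.53$, so (3.12) holds with $a=b=0.2$, because $0.24<0.53\cdot0.8\cdot0.6$. Theorem 3.3 therefore covers the inertial sequence of [13] and every other sequence in $[-0.2,0.2]$. It gives
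$$\sum_{n=1}^\infty\big(\|x_{n+1}-x_n\|+s_n\big)\le C_NR,$$
where $C_N$ is independent of $G$, $q$, $\tau$, $\sigma$ and $\rho$. In particular, the practical stopping test $s_n\le\varepsilon$ fails at most $C_NR/\varepsilon$ times. The constant from Lemma 2.4 grows very quickly with $N$, so this bound is not a realistic iteration count for large images.

## 5. Conclusions

Under (II), the algorithm of [13] needs only Fréchet differentiability of the smooth term. For nonpositive inertia, divergence of $\sum(1+\alpha_n)$ is the exact condition for convergence on all solvable problems in $\mathbb R^m$, $m\ge2$. It is also exact in infinite dimension among sequences satisfying (2.4). Under (3.12), the inertia may change sign arbitrarily, and the iterates have finite length in finite dimension or under the finite codimension condition of Theorem 3.3.

We have not determined whether (2.4) can be removed in infinite dimension, whether (3.12) is sharp, or whether the length bound persists when $\kappa\le0$.

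## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Attouch, H.; Cabot, A. Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. *Appl. Math. Optim.* **80** (2019), 547–598.

[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[4] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

[5] Böhm, A.; Daniilidis, A. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201.

[6] Boţ, R. I.; Fadili, J.; Nguyen, D.-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

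[7] Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

[8] Daniilidis, A.; David, G.; Durand-Cartagena, E.; Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **25** (2015), 1211–1239.

[9] Daniilidis, A.; Deville, R.; Durand-Cartagena, E. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* **182** (2019), 81–109.

[10] Gupta, C.; Balakrishnan, S.; Ramdas, A. Path length bounds for gradient descent and flow. arXiv:1908.01089.

[11] Izuchukwu, C.; Shehu, Y.; Yao, J.-C. Convergence results for proximal point algorithm with inertial and correction terms. *Appl. Anal.* **104** (2025), 1732–1752.

[12] Jang, U.; Ryu, E. K. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.

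[13] Kesornprom, S.; Cholamjiak, P.; Suantai, S. Accelerated forward-backward algorithm based on inertial and correction terms with linesearch for solving convex minimization problem and its application. *Carpathian J. Math.* **42** (2026), no. 2, 339–353.

[14] Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **38** (1991), 211–227.

[15] Ryu, E. K. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

[16] Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **27** (2017), 2153–2181.

[17] Stepanov, E.; Teplitskaya, Y. Self-contracted curves have finite length. *J. London Math. Soc.* **96** (2017), 455–481.
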